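# DIOPHANTINE APPROXIMATION AND THE ITERATION COUNT OF A BRANCH-AND-BOUND ALGORITHM FOR NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations the branch-and-bound algorithm of Niebling and Eichfelder needs on a fixed problem as the tolerance $\varepsilon$ tends to zero. We consider smooth box-constrained problems with $n$ variables, $2\le m\le n$ objectives, and an interior, nondegenerate efficient set. For these the answer is arithmetic. It depends on how closely the span of the gradients at efficient points is approached by the dual of the lattice generated by the edges of the initial box. We prove lower and upper bounds in these terms. The order always lies between $\varepsilon^{-(m-1)}$ and $\varepsilon^{-(n+m-1)/2}$. The larger order occurs exactly when the span contains a nonzero dual lattice vector on a part of the efficient set of positive measure. On the Fonseca–Fleming problem over $[-2,2]^n$ the algorithm needs $\Theta(\varepsilon^{-(n+1)/2})$ iterations, whereas over an explicit larger box it needs $O(\varepsilon^{-1}\log(1/\varepsilon))$. Rotations of this problem realize every upper growth exponent between $1$ and $(n+1)/2$. A best-first selection rule removes the dependence on arithmetic.

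**Key words.** multiobjective optimization, global optimization, branch-and-bound algorithm, $\alpha$BB method, cluster problem, Diophantine approximation

**AMS subject classifications.** 90C26, 90C29, 90C60, 11J13

## 1. Introduction.

Deterministic solvers for nonconvex multiobjective optimization problems usually subdivide a box. On each subbox they compare a lower bound with a list of known objective values. The nondominated set is in general a continuum, so this finite list has to be refined as long as the algorithm runs.

Fernández and Tóth [8] gave such a method for two objectives, based on interval arithmetic. Niebling and Eichfelder [15] treated any number of objectives. Their lower bound is the whole image of the $\alpha$BB underestimators [14], which they compare with the local upper bounds of [12] by means of Benson cuts. Related methods include the mixed integer algorithm [2], the enclosure framework [6], and the breadth-first method [19]. For recent accounts of the bound sets and quality measures involved, see [5, 17].

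The theory of these methods is mainly concerned with termination and with the quality of the output. The termination proof in [15] shows that boxes whose width is a small multiple of $\varepsilon$ are not bisected, which gives $O(\varepsilon^{-n})$ iterations. The depth of the tree is estimated in [19], and limits of the output as $\varepsilon\to0$ are studied in [7]. We are not aware of an earlier result which gives the true order of the iteration count of one of these methods on a given smooth problem.

For one objective the corresponding question is known as the cluster problem [3, 11, 18]. Lower bounds with a quadratic error, such as those of the $\alpha$BB method, leave a bounded number of boxes of each size near a nondegenerate minimizer. The position of the grid affects only the constants.

We show that the algorithm of [15] behaves differently, because of the way in which it obtains upper bounds. It evaluates the objectives at the minimizers of the individual underestimators. On small boxes these are typically vertices, and hence points of a lattice. The points which dominate a given nearly efficient point up to $\varepsilon$ form a thin plate, with thickness of order $\varepsilon$ along the gradients and width of order $\sqrt\varepsilon$ in the other directions. How fine a lattice has to be in order to meet every translate of this plate depends on the Diophantine properties of its orientation.

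Our results concern box-constrained problems with $2\le m\le n$ whose efficient set is interior and nondegenerate in the sense of Assumption 2.2. All convex subproblems are assumed to be solved exactly. For the selection rule of [8, 15], and for breadth-first selection, we bound the iteration count from both sides by integrals of explicit Diophantine functions over the efficient set. In general the two bounds differ by a logarithm and a running maximum, and the lower one omits irregular points. They are close enough to yield the following results.

- The order is $\varepsilon^{-(n+m-1)/2}$ if and only if the span of the gradients contains a nonzero dual lattice vector on a set of efficient points of positive measure. The discarding test of [15] then gains at most a constant factor over the ideal point test. The first test instance of [15] is of this kind.
- A single regular efficient point with this property forces $\Omega(\varepsilon^{-n/2})$ iterations. This is the exact order if $m=2$, $n\ge3$, and the direction of the gradients turns at a nonzero rate along the efficient set.
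- If the span of the gradients is constant, the upper growth exponent is an explicit function of its Diophantine exponent.

The main tool is the flatness theorem, in the form due to Banaszczyk [1]. The alternative between a lattice point and a flat direction is familiar from Lenstra's algorithm [13]. It has also been used to bound filling times of linear flows on tori; see [4]. The main additional difficulty here is that the algorithm evaluates only part of the lattice, in an order that depends on the problem.

Section 2 collects the assumptions and some geometric lemmas. In section 3 we recall the algorithm and study which boxes it keeps. The complexity results follow in section 4. Section 5 gives two ways to avoid the unfavorable cases, and section 6 treats a family of test instances. Section 7 concludes.

## 2. Basics of multiobjective optimization and lattices.

Let $f\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$ with $2\le m\le n$, and put $d:=n-m+1$. We consider

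$$\text{(P)}\qquad \min_{x\in X^0}f(x),\qquad X^0=[x^0,x^0+\ell],$$

where the edge lengths satisfy $\max_i\ell_i<2\min_i\ell_i$. They define a lattice and its dual,

$$\Gamma:=\ell_1\mathbb Z\times\dots\times\ell_n\mathbb Z,\qquad \Gamma^*:=\ell_1^{-1}\mathbb Z\times\dots\times\ell_n^{-1}\mathbb Z .$$

*The letter $q$ always denotes a nonzero vector of $\Gamma^*$.* Inequalities between vectors hold componentwise, $e=(1,\dots,1)^T\in\mathbb R^m$, the norm is Euclidean, and $B(x,r)$ is an open ball. We assume $0<\varepsilon\le 1/2$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the problem and on other fixed data, but never on $\varepsilon$. We write $A\asymp B$ if $cB\le A\le CB$ for all small $\varepsilon$.

A point $x\in X^0$ is *weakly efficient* if no $z\in X^0$ satisfies $f(z)<f(x)$. Let $E$ be the compact set of these points, and let $\sigma$ be the $(m-1)$-dimensional Hausdorff measure restricted to $E$. For $x\in E$ put

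$$R(x):=\operatorname{span}\{\nabla f_1(x),\dots,\nabla f_m(x)\},$$

and let $\Pi(x)$ be the orthogonal projector onto $R(x)$.

**Definition 2.1.** *A point of $E$ is regular if all $x\in E$ in some neighborhood of it satisfy the following conditions.*

- (R1) *There is $\lambda>0$ with $\sum_j\lambda_j\nabla f_j(x)=0$.*
- (R2) *The matrix $\sum_j\lambda_j\nabla^2f_j(x)$ is positive definite on $R(x)^\perp$.*
- (R3) *The only $z\in X^0$ with $f(z)\le f(x)$ is $z=x$.*
- (R4) *No entry of the Jacobian $Df(x)$ is zero.*

**Assumption 2.2.** *The following is assumed throughout.*

- (A1) *$E\subseteq\operatorname{int}X^0$, and $\dim R(x)=m-1$ for all $x\in E$.*
- (A2) *$cr^{m-1}\le\sigma(B(x,r))\le Cr^{m-1}$ for all $x\in E$ and $0<r\le1$.*
- (A3) *There is $\gamma>0$ such that for every $x\in X^0$ some $x^*\in E$ satisfies $f(x^*)\le f(x)-\gamma\|x-x^*\|^2e$.*
- (A4) *At every $x\in E$, at least one gradient $\nabla f_j(x)$ has no zero entry.*
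- (A5) *$\sigma$-almost every point of $E$ is regular.*

Conditions (R1) and (R2) are the usual second-order sufficient conditions. Condition (A2) holds if $E$ is a compact smooth $(m-1)$-dimensional manifold with corners, and (A3) is quadratic growth. Nonconvex examples are verified in section 6.

By (A1) and compactness, the nonzero singular values of $Df$ are bounded away from zero on $E$. Hence $\Pi$ is Lipschitz on $E$ with some constant $L\ge1$, and $x\mapsto\operatorname{dist}(q,R(x))$ is Lipschitz with constant $L\|q\|$.

**Definition 2.3.** *A point $x\in E$ is resonant if $R(x)\cap\Gamma^*\ne\{0\}$. For $x\in E$ put*

$$\Delta_\varepsilon(q,x):=\sqrt\varepsilon\,\|q\|+\operatorname{dist}(q,R(x)),$$

$$D_\varepsilon(x):=\varepsilon^{(m-1)/2}\max_q\Delta_\varepsilon(q,x)^{-n},\qquad U_\varepsilon(x):=\sum_{Q}Q^{1-m}\max_{\|q\|\le Q}\Delta_\varepsilon(q,x)^{-d}.$$

*The sum runs over the powers of two with $1\le Q\le1/\varepsilon$, and an empty maximum is zero. The same formulas define $\Delta_\eta$ and $D_\eta$ for all $0<\eta\le1$.*

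We also write $\varphi_q(x):=\operatorname{dist}(q,R(x))/\|q\|\in[0,1]$. Replacing each maximum by a sum gives

$$U_\varepsilon(x)\le2\sum_{\|q\|\le1/\varepsilon}\|q\|^{-n}\big(\sqrt\varepsilon+\varphi_q(x)\big)^{-d}.\tag{1}$$

**Lemma 2.4.** *For all $x\in E$ we have $D_\varepsilon(x)\ge c$ and $U_\varepsilon(x)\le C\log(1/\varepsilon)\sup_{\varepsilon\le\eta\le1}D_\eta(x)$.*

*Proof.* The symmetric convex body $\{v:\|\Pi(x)v\|\le t/\sqrt\varepsilon,\ \operatorname{dist}(v,R(x))\le t\}$ has volume $ct^n\varepsilon^{-(m-1)/2}$. For $t=C\varepsilon^{(m-1)/(2n)}$ it contains some $q$, by Minkowski's theorem. Then $\Delta_\varepsilon(q,x)\le3t$, which proves the first claim.

Given $q$, put $\sqrt\eta:=\max\{\sqrt\varepsilon,\varphi_q(x)\}$. Then $\Delta_\varepsilon(q,x)\ge\sqrt\eta\|q\|$ and $\Delta_\eta(q,x)\le2\sqrt\eta\|q\|$. Hence

$$\|q\|^{1-m}\Delta_\varepsilon(q,x)^{-d}\le\|q\|^{-n}\eta^{-d/2}\le2^nD_\eta(x).$$

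This bounds each of the $O(\log(1/\varepsilon))$ terms of $U_\varepsilon(x)$. □

Banaszczyk [1] proved that, for every lattice in $\mathbb R^n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$. We need the following consequence.

**Lemma 2.5.** *Let $x\in E$, $0<s\le t$, and $H>0$. Suppose that $\max\{s\|q\|,\,t\operatorname{dist}(q,R(x))\}\ge nH/2$ for all $q$. Then every translate of $\{v:\|\Pi(x)v\|\le s,\ \|v\|\le t\}$ meets $H\Gamma$.*

*Proof.* Let $T:=s^{-1}\Pi(x)+t^{-1}(\mathrm{Id}-\Pi(x))$. The dual of $T(H\Gamma)$ is $H^{-1}T^{-1}\Gamma^*$, and $\|T^{-1}q\|\ge\max\{s\|q\|,t\operatorname{dist}(q,R(x))\}$. Thus $T(H\Gamma)$ has covering radius at most $1$. Finally, $\|Tv\|\le1$ implies $\|\Pi(x)v\|\le s$ and $\|v\|\le t$. □

The next lemma will be used to count boxes near $E$.

**Lemma 2.6.** *Let $A\ge1$ be fixed and let $r\colon E\to(0,1]$ be Lipschitz with constant $L$. Then $\bigcup_{x\in E}B(x,Ar(x))$ has volume at most $C\int_Er^d\,d\sigma$, with $C$ independent of $r$.*

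*Proof.* By Vitali's covering lemma there are disjoint balls $B(x^k,Ar(x^k))$ whose fivefold dilates cover the union. Its volume is therefore at most $C\sum_kr(x^k)^n$. On $E\cap B(x^k,r(x^k)/(2L))$ we have $r\ge r(x^k)/2$. By (A2), the integral of $r^d$ over this set is at least $c\,r(x^k)^n$. These sets are disjoint. □

We say that $z\in X^0$ *covers* $x$ if $f(z)\le f(x)+\varepsilon e$. Such points lie in the plate mentioned in the introduction.

**Lemma 2.7.** *Let $E'$ be a compact set of regular points and let $\varepsilon$ be sufficiently small. If $x^*\in E'$, $\|x-x^*\|\le\sqrt\varepsilon$, and $z$ covers $x$, then*

$$\|z-x\|\le C\sqrt\varepsilon,\qquad\|\Pi(x^*)(z-x)\|\le C\varepsilon,\qquad\|f(z)-f(x)\|\le C\varepsilon .$$

*Proof.* Put $v:=z-x$ and $J:=Df(x^*)$. As $\varepsilon\to0$, we have $\|v\|\to0$ uniformly. Otherwise a limit of the pairs $(x^*,z)$ would violate (R3).

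By (A1), the multiplier $\lambda$ at $x^*$ with $e^T\lambda=1$ is unique and continuous in $x^*$. Its entries are thus bounded away from zero on $E'$. Taylor's theorem gives

$$f(z)-f(x)=Jv+O(\|v\|^2+\varepsilon).\tag{2}$$

Hence $Jv\le C(\|v\|^2+\varepsilon)e$. Since $\lambda^TJv=0$, the entries of $Jv$ are bounded from below in the same way, so

$$\|\Pi(x^*)v\|\le C\|Jv\|\le C(\|v\|^2+\varepsilon).\tag{3}$$

The function $\psi:=\lambda^Tf$ has $\nabla\psi(x^*)=0$. By (R2) and compactness, $v^T\nabla^2\psi(x^*)v\ge c\|v\|^2-C\|\Pi(x^*)v\|^2$. Using (3) and the uniform continuity of the Hessians, we obtain

$$\varepsilon\ge\psi(z)-\psi(x)\ge-C\sqrt\varepsilon\|v\|+c\|v\|^2-C(\|v\|^2+\varepsilon)^2 .$$

As $\|v\|\to0$, this yields $\|v\|\le C\sqrt\varepsilon$. The other claims follow from (2) and (3). □

## 3. The algorithm and the boxes it keeps.

### 3.1. The algorithm.

For a box $X=[\underline x,\overline x]\subseteq X^0$ let

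$$f^X_\alpha(x):=f(x)+\tfrac\alpha2(\underline x-x)^T(\overline x-x)\,e,$$

where $\alpha>0$ is fixed and makes all components convex on $X^0$. The *ideal point* $a(X)$ consists of the minimal values of these components on $X$. The algorithm computes one minimizer for each component. We call these $m$ points the *samples* of $X$.

The images of the samples are used to update the provisional nondominated set and its local upper bounds. By [15, Definition 3.2], a point $y$ satisfies $y<p$ for some local upper bound $p$ if and only if no sample $z$ drawn so far has $f(z)\le y$. Here the reference box in the image space is taken large enough to contain all relevant points $y$ in its interior. Put

$$\tau(y):=\min_p\max_j(y_j-p_j),\qquad t(X):=\min_{x\in X}\tau(f_\alpha^X(x)),$$

where $p$ ranges over the current local upper bounds. Thus $t(X)$ is the least optimal value of the convex problems $(P_{p,X})$ of [15]. The main loop of [15, Algorithm 4] takes the following form.

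**Algorithm 1.**

1. Initialize the working list with $X^0$.
2. While the working list is not empty:
   - (a) Select a box, remove it from the list, and bisect its longest edge, taking the one of lowest index in case of a tie.
   - (b) *Test* each half $X$: draw its samples, update the local upper bounds, and put $X$ into the working list if $t(X)<-\varepsilon/2$.

A box which enters the working list in step 2(b) is called *kept*. The remaining boxes are discarded or stored for two later loops, which are treated in subsection 4.3. The Benson cuts only skip problems $(P_{p,X})$ with positive optimal value, so they do not affect which boxes are kept. All subproblems are assumed to be solved exactly.

We denote by $I(\varepsilon)$ the number of iterations, which is one more than the number of kept boxes. Unless stated otherwise, one of the following selection rules is used, with ties broken arbitrarily.

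- (S1) *Select a box with least $a_1(X)$.* This is the rule of [15].
- (S2) *Select a box of least depth.*

By the condition on $\ell$, the coordinates are bisected cyclically. A box whose depth lies in $[kn,(k+1)n)$ is said to have *scale* $h=2^{-k}$. Its vertices and its midpoint lie in $x^0+\frac h4\Gamma$. The boxes of depth exactly $kn$ are the *cells of scale $h$*; they form the grid with vertices in $x^0+h\Gamma$. We write $X^+$ for the parent of $X$. On a box of scale $h$,

$$f-Ch^2e\le f_\alpha^X\le f,\qquad\|Df_\alpha^X-Df\|\le Ch.\tag{4}$$

A tested box $X$ is kept if and only if it contains a *witness*, that is, a point $x$ such that no sample $z$ drawn so far satisfies

$$f(z)\le f_\alpha^X(x)+\tfrac\varepsilon2e.\tag{5}$$

Applying this to a sample of $X$ itself, we see that every kept box of scale $h$ satisfies

$$\varepsilon\le C_0h\tag{6}$$

with a constant $C_0$.

### 3.2. Boxes which have to be kept.

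A dual vector close to $R(x^*)$ leaves slabs near $x^*$ that no lattice point covers. The selection rule prevents finer boxes from filling these slabs in time.

**Lemma 3.1.** *Let $E'$ be a compact set of regular points. There is a constant $M$ such that the following holds for all sufficiently small $\varepsilon$. If $x^*\in E'$ and $h\ge M\sqrt\varepsilon\,\Delta_\varepsilon(q,x^*)$ for some $q$, then every cell $X\subseteq B(x^*,\sqrt\varepsilon)$ of scale $h$ is tested and kept.*

*Proof.* The constants in this proof do not depend on $M$. Note that $h\ge M\varepsilon\|q\|\ge cM\varepsilon$.

Suppose that the claim fails for $X$. Then some box $Y\supseteq X$ is tested and not kept. By (4) and (5), every point of $X$ is covered by a sample drawn no later than in this test. We consider only such samples. Let $X'$ be the box with the same midpoint as $X$ and half its edge lengths. We show that the samples cover at most a fraction $C/M$ of the volume of $X'$, which is a contradiction for large $M$.

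By (R4), all partial derivatives of $f$ are bounded away from zero in a fixed neighborhood of $E'$. By Lemma 2.7, a sample which covers a point of $X'$ lies within $C\sqrt\varepsilon$ of $E'$. In view of (4), there is thus a constant $h_1>0$ with the following property: if such a sample belongs to a box of scale at most $h_1$, then the underestimators on that box are strictly monotone in each variable, and the sample is a vertex.

The boxes of scale greater than $h_1$ have a bounded number of samples. By Lemma 2.7, each such sample $z$ covers only points $x\in X'$ with $|f_1(x)-f_1(z)|\le C\varepsilon$. As $|\partial_1f_1|\ge c$ on $X'$, these points fill a fraction of at most $C\varepsilon/h\le C/M$.

Now let $z$ be a sample of a box $Z$ of scale $h_Z\le h_1$, and let $z$ cover $x\in X'$. We claim that $h_Z\ge ch$. When $Z^+$ was selected, the working list contained a proper ancestor $Y'$ of $Y$. Under (S2) this gives $h_Z\ge h$. Under (S1) it gives

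$$f_1(x)-C\varepsilon-Ch_Z\le f_1(z)-Ch_Z\le a_1(Z^+)\le a_1(Y')\le\min_Xf_1\le f_1(x)-ch,$$

where the last inequality uses $x\in X'$ and $|\partial_1f_1|\ge c$. Since $\varepsilon\le Ch/M$, the claim follows for large $M$.

Hence all these samples lie in $x^0+h'\Gamma$, where $h'=2^{-k_1}h$ with a constant integer $k_1\ge2$. In particular, $q^T(z-x^0)/h'\in\mathbb Z$. By Lemma 2.7,

$$|q^T(z-x)|\le\|q\|\,\|\Pi(x^*)(z-x)\|+\operatorname{dist}(q,R(x^*))\|z-x\|\le C\sqrt\varepsilon\,\Delta_\varepsilon(q,x^*)\le\frac{Ch}M .$$

So $q^T(x-x^0)/h'$ is within $C/M$ of an integer. The box $X'$ is a union of cells of scale $h'$, and on each of them this function of $x$ is uniformly distributed modulo $1$. Thus all these samples together also cover a fraction of at most $C/M$. □

### 3.3. Boxes which cannot be kept.

Conversely, a box whose distance from $E$ is large compared with its size is kept only if there is a suitable dual vector.

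**Lemma 3.2.** *There are constants $K\ge\max\{C_0,1\}$ and $h_0>0$ such that, for every kept box $X$ of scale $h\le h_0$, there are $x\in X$ and $x^*\in E$ for which $\rho:=\|x-x^*\|$ satisfies one of the following:*

- (i) *$\rho\le Kh$;*
- (ii) *there is $q$ with $(\rho^2+\varepsilon)\|q\|\le Kh$ and $\rho\operatorname{dist}(q,R(x^*))\le Kh$.*

*Proof.* We choose, in this order, a small $\theta\in(0,1)$, a large power of two $N\ge4$, a large $K\ge N$, and a small $h_0$. The constants $c,C$ do not depend on these choices.

Let $x$ be a witness of $X$ and take $x^*$ from (A3). Suppose that (i) and (ii) both fail. Put $H:=Nh$ and $\Pi:=\Pi(x^*)$. Then $H\le\rho$, and $\varepsilon\le\rho$ by (6). We shall find a sample which satisfies (5) and was drawn before $X$ was tested.

*Step 1: a lattice point.* By (A1), (A4), and compactness, there is a constant $\rho_0>0$ such that $B(x^*,\rho_0)\subseteq X^0$ and, for some $j$, all partial derivatives of $f_j$ have absolute value at least $c$ on this ball. Let $\xi\in\{\pm1\}^n$ be the vector of their signs. Put $G:=\|\nabla f_1(x^*)\|$, choose $i$ with $|\partial_if_1(x^*)|\ge G/\sqrt n$, and let $e^i$ be the $i$th unit vector.

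Let $s:=\theta^2(\rho^2+\varepsilon)$ and $t:=\theta\rho$. Since $\varepsilon\le\rho\le\|\ell\|$, we have $s\le t$ for small $\theta$. As (ii) fails, all $q$ satisfy

$$\max\{s\|q\|,\,t\operatorname{dist}(q,R(x^*))\}\ge\theta^2Kh\ge nH/2,$$

provided that $K$ is large. Lemma 2.5 yields a vector $v$ with $\|\Pi v\|\le s$, $\|v\|\le t$, and

$$z:=x^*-\theta^2\varepsilon\xi+v\ \in\ x^0+H\Gamma+\tfrac12H\ell_ie^i .$$

Define also

$$w:=x^*+v-\frac{\varepsilon}{\rho^2+\varepsilon}\,\Pi v .$$

Then $\|w-x^*\|\le\theta\rho$ and $\|\Pi(w-x^*)\|\le\theta^2\rho^2$, so $f(w)\le f(x^*)+C\theta^2\rho^2e$. For small $\theta$ and large $K$, it follows from (A3), (4), and $\rho>Kh$ that

$$f(w)\le f(x)-\tfrac\gamma2\rho^2e\le f_\alpha^X(x).\tag{7}$$

The last term in the definition of $w$ has norm at most $\theta^2\varepsilon$. Hence

$$0\le\xi_k(w_k-z_k)\le2\theta^2\varepsilon\qquad(k=1,\dots,n).\tag{8}$$

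For small $\theta$ this gives $f(z)\le f(w)+\frac\varepsilon2e$. By (7), the point $z$ satisfies (5).

*Step 2: a box with sample $z$.* Let $Z$ be the cell of scale $H/2$ which has $z$ as a vertex and extends from it in the directions given by $\xi$. By (6) and (8), $w\in Z$. Let $Y$ be the largest box of the full bisection tree which contains $Z$ and whose $i$th edge has length $H\ell_i/2$.

For $k\ne i$ we have $z_k\in x^0_k+H\ell_k\mathbb Z$. Therefore $Y$ also has $z$ as a vertex and extends in the directions $\xi$. Its parent $Y^+$ has scale $H$ and contains both points $z\pm\frac12H\ell_ie^i$. For small $\theta$ and $h_0$ we have $Y^+\subseteq B(x^*,\rho_0)$, and by (4) the partial derivatives of the $j$th component of $f_\alpha^Y$ have the signs $\xi$ on $Y$. Thus $z$ is the unique minimizer of this component, and hence a sample of $Y$.

*Step 3: every proper ancestor $Y'$ of $Y$ has strictly higher priority than $X^+$.* Under (S2) this holds because $Y'$ has scale at least $4h$, while $X^+$ has scale at most $2h$.

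For (S1), note that $X^+$ and $Y^+$ lie within $C\rho$ of $x^*$, where $\nabla f_1=\nabla f_1(x^*)+O(\rho)$. We evaluate $f_1$ at the better of the two points $z\pm\frac12H\ell_ie^i$ and use (6)–(8). This gives

$$a_1(Y')\le f_1(z)-cHG+CH\rho\le f_1(x)-\tfrac\gamma2\rho^2+Ch(G+\rho)-cHG+CH\rho .$$

On the other hand, $a_1(X^+)\ge f_1(x)-Ch(G+\rho)$ by (4). Hence

$$a_1(X^+)-a_1(Y')\ge(cN-C)hG+\rho\big(\tfrac\gamma2\rho-CNh\big).$$

The right side is positive if first $N$ and then $K$ are chosen large enough.

*Step 4: conclusion.* Consider the moment at which $X^+$ is selected. If $Y$ has been tested, then $z$ has been drawn and satisfies (5). Otherwise a proper ancestor $Y'$ of $Y$ is a leaf of the current tree. By Step 3 it is not in the working list, so it was tested and not kept. As $w\in Y'$ was not a witness, some sample $z'$ with $f(z')\le f(w)+\frac\varepsilon2e$ has been drawn. By (7), it satisfies (5). In both cases $x$ is not a witness of $X$, a contradiction. □

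*Remark* 3.3. In [15] it is mentioned that midpoints could be used as samples. If the midpoint of each tested box is drawn in addition, both lemmas remain true, and (A4) is not needed. The proof of Lemma 3.1 applies to midpoints as it does to vertices. In Lemma 3.2, take $\xi$ arbitrary, choose $z\in x^0+H\Gamma+\frac H2\ell$, and let $Y$ be the cell of scale $H$ with midpoint $z$.

## 4. Complexity results.

### 4.1. The general bounds.

**Theorem 4.1.** *Let Assumption 2.2 hold, let (S1) or (S2) be used, and let $E'$ be a compact set of regular points. Then, for all sufficiently small $\varepsilon$,*

$$c\int_{E'}D_\varepsilon\,d\sigma\ \le\ \varepsilon^{m-1}I(\varepsilon)\ \le\ C\Big(1+\int_EU_\varepsilon\,d\sigma\Big)\ \le\ C\log\frac1\varepsilon\int_E\sup_{\varepsilon\le\eta\le1}D_\eta\,d\sigma .$$

*Proof.* The last inequality follows from Lemma 2.4.

*Lower bound.* For $x^*\in E'$ put $\mu(x^*):=\min_q\Delta_\varepsilon(q,x^*)$, and let $h$ be the least power of two with $h\ge M\sqrt\varepsilon\,\mu(x^*)$. By Lemma 2.4, $\mu\le C\varepsilon^{(m-1)/(2n)}$, so $h/\sqrt\varepsilon\to0$ uniformly. The ball $B(x^*,\sqrt\varepsilon)$ therefore contains at least $c(\sqrt\varepsilon/h)^n\ge c\,\mu(x^*)^{-n}$ cells of scale $h$. All of them are kept, by Lemma 3.1.

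The function $D_\varepsilon$ is continuous, since only finitely many $q$ matter in its definition. Choose points $x^1,x^2,\dots$ successively, each maximizing $D_\varepsilon$ on the part of $E'$ outside the balls of radius $2\sqrt\varepsilon$ around its predecessors, until $E'$ is exhausted. The balls $B(x^k,\sqrt\varepsilon)$ are disjoint. By (A2),

$$\int_{E'}D_\varepsilon\,d\sigma\le\sum_kD_\varepsilon(x^k)\,\sigma(B(x^k,2\sqrt\varepsilon))\le C\varepsilon^{m-1}\sum_k\mu(x^k)^{-n}\le C\varepsilon^{m-1}I(\varepsilon).$$

*Upper bound.* The number of boxes of scale greater than $h_0$ is bounded. By (6) it remains to count the kept boxes of each scale $h$ with $\varepsilon/K\le h\le h_0$. For $x\in E$ put

$$r_q(x):=\frac{Kh}{\max\{\sqrt{Kh\|q\|},\ \operatorname{dist}(q,R(x))\}},\qquad r(x):=\max\Big\{Kh,\ \max_{\varepsilon\|q\|\le Kh}r_q(x)\Big\}.$$

The denominator of $r_q$ has Lipschitz constant $L\|q\|$, and its square is at least $Kh\|q\|$. So $r_q$ and $r$ have Lipschitz constant $L$. After decreasing $h_0$ we may assume $r\le1$ and $2Kh_0\le1$. Moreover, $\varepsilon\|q\|\le Kh$ implies $\sqrt{Kh\|q\|}\ge\sqrt\varepsilon\|q\|$, and hence $r_q\le2Kh/\Delta_\varepsilon(q,\cdot)$.

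In both cases of Lemma 3.2 we have $\rho\le r(x^*)$. So every kept box of scale $h$ lies in $\bigcup_{x\in E}B(x,Cr(x))$. These boxes have volume at least $ch^n$, and for each of the $n$ possible depths their interiors are disjoint. Let $Q$ be the least power of two with $Q\ge Kh/\varepsilon$; then $1\le Q\le1/\varepsilon$. By Lemma 2.6, the number of these boxes is at most

$$Ch^{-n}\int_Er^d\,d\sigma\le C(\varepsilon Q)^{1-m}\Big(1+\int_E\max_{\|q\|\le Q}\Delta_\varepsilon(q,x)^{-d}\,d\sigma(x)\Big).$$

Different scales give different $Q$. Summation completes the proof. □

### 4.2. Orders and exponents.

The following corollaries are stated under the hypotheses of Theorem 4.1. The first gives the range of possible orders and characterizes the worst case.

**Corollary 4.2.** *For small $\varepsilon$,*

$$c\,\varepsilon^{-(m-1)}\le I(\varepsilon)\le C\varepsilon^{-(n+m-1)/2}.$$

*If the resonant points have positive $\sigma$-measure, then $I(\varepsilon)\asymp\varepsilon^{-(n+m-1)/2}$. Otherwise $I(\varepsilon)=o(\varepsilon^{-(n+m-1)/2})$.*

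*Proof.* By (A5) we can choose $E'$ of positive measure, and $D_\varepsilon\ge c$ gives the lower bound. Next, $m-1+d/2=(n+m-1)/2$, and

$$\varepsilon^{d/2}U_\varepsilon(x)=\sum_QQ^{1-m}\max_{\|q\|\le Q}\Big(\frac{\sqrt\varepsilon}{\Delta_\varepsilon(q,x)}\Big)^d .$$

Each maximum is bounded by a constant, which gives the upper bound. If $x$ is not resonant, each maximum tends to zero with $\varepsilon$. Dominated convergence then gives the last assertion.

If the resonant points have positive measure, then, as $\Gamma^*$ is countable, a single $q$ lies in $R(x)$ for all $x$ in a compact set $E'$ of regular points with $\sigma(E')>0$. On this set $D_\varepsilon\ge\|q\|^{-n}\varepsilon^{-d/2}$. □

*Remark* 4.3. Suppose that only the ideal point is used as a lower bound, so that $X$ is kept unless some sample has $f(z)\le a(X)+\frac\varepsilon2e$. Then every selection rule needs $\Omega(\varepsilon^{-(n+m-1)/2})$ iterations.

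To see this, fix $E'$ with $\sigma(E')>0$. By (A2) there are $c\varepsilon^{-(m-1)/2}$ disjoint balls of radius $\sqrt\varepsilon$ centered in $E'$. For a large constant $M$, each contains at least a constant times $\varepsilon^{-n/2}$ cells of scale $h\in[M\varepsilon,2M\varepsilon)$. If such a cell has midpoint $x$, then (R4) gives $a(Y)\le f(x)-che$ for every box $Y$ containing it. A point $z$ with $f(z)\le a(Y)+\frac\varepsilon2e$ would cover $x$ and contradict Lemma 2.7. So all these cells are kept. In the resonant case of Corollary 4.2, the test of [15] therefore saves at most a factor independent of $\varepsilon$.

One resonant point already makes the exponent grow linearly with $n$.

**Corollary 4.4.** *If some regular point is resonant, then $I(\varepsilon)\ge c\,\varepsilon^{-n/2}$ for small $\varepsilon$. If $m=2$, $n\ge3$, and*

$$\sigma\{x\in E:\operatorname{dist}(v,R(x))\le s\}\le Cs\quad\text{for all unit vectors $v$ and all $s>0$},\tag{9}$$

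*then $I(\varepsilon)\le C\varepsilon^{-n/2}$.*

*Proof.* Let $\bar x$ be regular with $q\in R(\bar x)$, and let $E'$ be a small compact neighborhood of $\bar x$ in $E$. On $E\cap B(\bar x,\sqrt\varepsilon)$ we have $\Delta_\varepsilon(q,\cdot)\le(1+L)\sqrt\varepsilon\|q\|$. By (A2), $\int_{E'}D_\varepsilon\,d\sigma\ge c\,\varepsilon^{m-1-n/2}$. This proves the first claim.

For the second claim, let $\mathcal Q$ be the set of those $q$ which have distance less than $1$ from some line $R(x)$. The other vectors have $\Delta_\varepsilon\ge1$ and contribute at most $2$ to $U_\varepsilon$. As in (1),

$$U_\varepsilon\le2+2\sum_{q\in\mathcal Q}\|q\|^{-n}(\sqrt\varepsilon+\varphi_q)^{-(n-1)} .$$

For $Q\ge1$, (A2) allows us to cover $E$ by $CQ$ balls of radius $1/Q$ with centers $x^k\in E$. Each $q\in\mathcal Q$ with $\|q\|\le Q$ lies within $1+L$ of some line $R(x^k)$, and each line accounts for at most $CQ$ such vectors. Thus there are at most $CQ^2$ of them, and $\sum_{q\in\mathcal Q}\|q\|^{-n}<\infty$ because $n\ge3$.

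By (9) and a dyadic decomposition according to the size of $\varphi_q$, we have $\int_E(\sqrt\varepsilon+\varphi_q)^{-(n-1)}d\sigma\le C\varepsilon^{1-n/2}$ uniformly in $q$. Theorem 4.1 gives the claim. □

For a subspace $R$, its *Diophantine exponent* $\nu(R)$ is the supremum of all $\beta$ such that $\operatorname{dist}(q,R)\le\|q\|^{-\beta}$ for infinitely many $q$. It is infinite if $R$ contains some $q$. If $\dim R=m-1$, it is at least $(m-1)/d$ by Minkowski's theorem.

**Corollary 4.5.** *Let $R(x)=R$ for all $x\in E$, and put $\nu:=\nu(R)$. Then*

$$\limsup_{\varepsilon\to0}\frac{\log I(\varepsilon)}{\log(1/\varepsilon)}=\frac{m-1}2+\frac n2\cdot\frac\nu{\nu+1},$$

*where $\nu/(\nu+1):=1$ for $\nu=\infty$. If $\|q\|^{m-1}\operatorname{dist}(q,R)^d\ge c$ for all $q$, then $I(\varepsilon)\le C\varepsilon^{-(m-1)}\log(1/\varepsilon)$.*

*Proof.* The quantity $\mu_\varepsilon:=\min_q\Delta_\varepsilon(q,x)$ does not depend on $x$. Let $0<\beta<\nu$. For infinitely many $q$, the choice $\varepsilon=\|q\|^{-2(\beta+1)}$ gives $\mu_\varepsilon\le2\varepsilon^{\beta/(2\beta+2)}$. If instead $\beta>\nu$, then $\operatorname{dist}(q,R)\ge c\|q\|^{-\beta}$ for all $q$. Minimizing over $\|q\|$ gives $\mu_\varepsilon\ge c\,\varepsilon^{\beta/(2\beta+2)}$ for all $\varepsilon$. Hence

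$$\limsup_{\varepsilon\to0}\frac{\log D_\varepsilon}{\log(1/\varepsilon)}=\frac n2\cdot\frac\nu{\nu+1}-\frac{m-1}2 .$$

This number is nonnegative, so it does not change when $D_\varepsilon$ is replaced by $\sup_{\varepsilon\le\eta\le1}D_\eta$. Theorem 4.1 gives the formula. Under the last hypothesis each term of $U_\varepsilon$ is bounded by a constant. □

### 4.3. The complete algorithm.

Algorithm 4 of [15] has two further loops, which produce an $(\varepsilon,\delta)$-efficient set. They do not change the order.

**Lemma 4.6.** *For fixed $\delta>0$, the total number of iterations of the three loops is $\asymp I(\varepsilon)$.*

*Proof.* At most $I(\varepsilon)+1$ boxes enter each of the two later loops, and the second loop bisects none. Let $\varepsilon\le\alpha\delta^2$. The third loop bisects a box $X$ of scale $h$ only if its diameter is at least $\sqrt{\varepsilon/\alpha}$ and $f_\alpha^X(x)\le p$ for some $x\in X$ and some local upper bound $p$. Take $x^*$ from (A3). After the first loop some sample $z$ satisfies

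$$f(z)\le f(x^*)+\tfrac\varepsilon2e\le p+\big(\tfrac\varepsilon2+Ch^2-\gamma\|x-x^*\|^2\big)e .$$

Since $f(z)<p$ is impossible and $\varepsilon\le Ch^2$, we get $\|x-x^*\|\le Ch$. By Lemma 2.6 there are at most $Ch^{1-m}$ such boxes. Summing over the scales $h\ge c\sqrt\varepsilon$ gives at most $C\varepsilon^{-(m-1)/2}$ bisections. By Corollary 4.2 this is $O(I(\varepsilon))$. □

## 5. Handling of resonance.

The lattice is determined by the initial box, so one remedy is to enlarge that box at random. Let $0<\ell'<\ell''$ with $\max_i\ell_i''<2\min_i\ell_i'$. Suppose that Assumption 2.2 and the choice of $\alpha$ are valid on $[x^0,x^0+\ell'']$, and that $E\subseteq\operatorname{int}[x^0,x^0+\ell']$. By (A3), all boxes $[x^0,x^0+\ell]$ with $\ell'\le\ell\le\ell''$ have the same weakly efficient set. The constants in the upper bound of Theorem 4.1 can be chosen uniformly for them.

**Theorem 5.1.** *In this setting, suppose that no $R(x)$, $x\in E$, contains a nonzero vector with $m-1$ or more zero entries. (For $m=2$ this follows from (A4).) Let $\ell$ be uniformly distributed on $[\ell',\ell'']$. Then, under (S1) or (S2), $I(\varepsilon)$ is bounded by a random variable with expectation $O(\varepsilon^{-(m-1)}\log^2(1/\varepsilon))$.*

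*Proof.* Fix $x\in E$ and $k\in\mathbb Z^n\setminus\{0\}$, and let $q_i:=k_i/\ell_i$. We show that

$$\mathbb P(\varphi_q(x)\le s)\le Cs^d .\tag{10}$$

It suffices to consider small $s$. Let $S$ consist of the indices of the $m-1$ smallest $|k_i|$, and let $S'$ be its complement. By hypothesis and compactness, $R(x)=\{v:v_{S'}=Av_S\}$ for a matrix $A$ with $\|A\|\le C$. So $\varphi_q(x)\le s$ implies

$$\|q_{S'}-Aq_S\|\le Cs\|k\|.$$

For small $s$ this is possible only if $\|k_S\|\ge c\|k\|$, and then $|k_i|\ge c\|k\|$ for all $i\in S'$. Given $\ell_S$, the $d$ variables $q_i$, $i\in S'$, are independent with densities at most $C/\|k\|$. Each must lie in an interval of length $Cs\|k\|$. This proves (10).

By (10), the expectation of $(\sqrt\varepsilon+\varphi_q(x))^{-d}$ is at most $C\log(1/\varepsilon)$. By (1),

$$\mathbb E\,U_\varepsilon(x)\le C\log(1/\varepsilon)\sum_{0<\|k\|\le C/\varepsilon}\|k\|^{-n}\le C\log^2(1/\varepsilon).$$

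Theorem 4.1 and Tonelli's theorem complete the proof. □

A second remedy is to change the selection rule.

- (S3) *Select a box with least $t(X)$, evaluated with the current local upper bounds.*

This is the classical best-first principle. For multiobjective problems, selection by the largest gap between the bounds was proposed in [6].

**Theorem 5.2.** *Under Assumption 2.2, every selection rule needs $\Omega(\varepsilon^{-(m-1)})$ iterations, and (S3) needs $O(\varepsilon^{-(m-1)})$.*

*Proof.* Fix a compact set $E'$ of regular points with $\sigma(E')>0$. By (A2), its $\sqrt\varepsilon$-neighborhood $V$ has volume at least $c\,\varepsilon^{d/2}$. At termination each point of $V$ is covered by a sample. Suppose that $z$ covers a point of $B(x^*,\sqrt\varepsilon)$ with $x^*\in E'$. By Lemma 2.7 and the Lipschitz continuity of $\Pi$, all $x\in V$ covered by $z$ satisfy $\|x-z\|\le C\sqrt\varepsilon$ and $\|\Pi(x^*)(x-z)\|\le C\varepsilon$. They fill a volume of at most $C\varepsilon^{m-1+d/2}$. Hence $c\,\varepsilon^{-(m-1)}$ samples are needed, and each iteration draws boundedly many.

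For the upper bound, note that $\tau$ is monotone, that $\tau(y+se)=\tau(y)+s$, and that $\tau$ does not decrease during the run. Call a selected box *essential* if it is $X^0$ or if $t(X)<-\varepsilon/2$ at its selection. The underestimators increase under bisection, so the children of an inessential box are not kept. It therefore suffices to count essential boxes.

Let $X\ne X^0$ be essential and of scale $h$. At its selection, let $x$ attain $t(X)$, take $x^*$ from (A3), and let $Y$ be a leaf of the current tree containing $x^*$. By (4),

$$t(Y)\le\tau(f(x^*))\le t(X)+Ch^2-\gamma\|x-x^*\|^2 .$$

If $t(Y)<t(X)$, then $Y$ was kept at its test and is still in the working list, contrary to (S3). Hence $\|x-x^*\|\le Ch$. By Lemma 2.6 there are at most $Ch^{1-m}$ essential boxes of scale $h$. By (6), only scales $h\ge\varepsilon/C_0$ occur, and summation gives the claim. □

Theorem 5.2 counts iterations only. It does not include the work needed to keep the values $t(X)$ up to date.

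## 6. Test instances.

All the types of behavior found in section 4 occur in one family of nonconvex biobjective problems. Let $n\ge2$, let $a\in\mathbb R^n$ be a unit vector without zero entries, and let $b\in\mathbb R^n$ with $b>0$. On a box $X^0\supseteq[-2,2]^n$ consider

$$f_j=1-\exp(-g_j),\qquad g_1(x)=\sum_{i=1}^n(x_i-a_i)^2,\qquad g_2(x)=\sum_{i=1}^nb_i(x_i+a_i)^2.\tag{11}$$

**Lemma 6.1.** *Problem (11) satisfies Assumption 2.2. We have $E=\{x(t):0\le t\le1\}$ and $R(x(t))=\mathbb Ru(t)$, where*

$$x_i(t)=a_i\,\frac{1-t-tb_i}{1-t+tb_i},\qquad u_i(t)=\frac{a_ib_i}{1-t+tb_i}.$$

*The points $x(t)$ with $0<t<1$ are regular.*

*Proof.* The maps $f$ and $g$ define the same dominance relation, and $g_1,g_2$ are strongly convex. So $E$ consists of the minimizers $x(t)$ of $(1-t)g_1+tg_2$. They lie in $[-1,1]^n$, and $x_i'(t)=-2a_ib_i(1-t+tb_i)^{-2}\ne0$. Moreover,

$$\nabla g_1(x(t))=-4t\,u(t),\qquad\nabla g_2(x(t))=4(1-t)\,u(t).$$

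This gives (A1), (A2), and (A4), as well as (R1) and (R4) for $0<t<1$. On $R(x(t))^\perp$ the quadratic form of $\nabla^2f_j$ equals that of $\exp(-g_j)\nabla^2g_j$, which gives (R2). Uniqueness of the minimizer $x(t)$ gives (R3).

For (A3), let $x^*$ minimize the strongly convex function $z\mapsto\max_j(g_j(z)-g_j(x))$ over $X^0$. Then $x^*\in E$. The function vanishes at $x$, so $g_j(x^*)\le g_j(x)-c\|x-x^*\|^2$ for $j=1,2$. As $\exp(-g_j)\ge c$ on $X^0$, the same holds for $f$ with another constant. □

In the following instances the selection rule is (S1) or (S2).

**Test instance 6.2.** *Let $a_i=1/\sqrt n$, $b_i=1$, and $X^0=[-2,2]^n$. Then $I(\varepsilon)\asymp\varepsilon^{-(n+1)/2}$.*

This is the problem of Fonseca and Fleming [9], as used in [15, Test instance 6.1]. The line $R=\mathbb Ra$ contains $(1,\dots,1)^T\in\Gamma^*$, so Corollary 4.2 applies. By Remark 4.3, the gain over the ideal point test stays bounded as $\varepsilon\to0$. This is compatible with the gains in [15, Table 1], which were measured at a fixed box width, since our constants depend on $n$.

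**Test instance 6.3.** *Take the same objectives on the larger box $X^0=\prod_{i=1}^n[-2,\,-2+4\cdot2^{(i-1)/n}]$. Then $c\,\varepsilon^{-1}\le I(\varepsilon)\le C\varepsilon^{-1}\log(1/\varepsilon)$ for small $\varepsilon$.*

We use the classical norm argument of Perron [16]. Let $\beta=2^{1/n}$ and $q_i=k_i/(4\beta^{i-1})$ with $k\in\mathbb Z^n\setminus\{0\}$. Since $\beta$ has degree $n$, the algebraic integer $\sum_ik_i\beta^{n-i}$ is not zero. Its norm is a nonzero integer and equals the product of the numbers

$$4\beta^{n-1}\sum_iq_i\zeta^{n-i}$$

over all $n$th roots of unity $\zeta$. For $\zeta\ne1$ this linear form in $q$ vanishes on $R$. Hence $1\le C\|q\|\operatorname{dist}(q,R)^{n-1}$, and Corollaries 4.2 and 4.5 apply.

**Test instance 6.4.** *Let $b_i=1$ and $X^0=[-2,2]^n$. For every $\kappa\in[1,(n+1)/2]$ there is a choice of $a$ with $\limsup_{\varepsilon\to0}\log I(\varepsilon)/\log(1/\varepsilon)=\kappa$.*

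These problems are rotations of Test instance 6.2. If $a$ is proportional to $(1,\vartheta_2,\dots,\vartheta_n)^T$, then $\nu(\mathbb Ra)$ is the usual exponent of simultaneous approximation of $(\vartheta_2,\dots,\vartheta_n)$. By Jarník's results [10], this exponent takes every value in $[1/(n-1),\infty]$. It is unchanged when integers are added to the $\vartheta_i$, so they can be chosen nonzero. The claim follows from Corollary 4.5.

**Test instance 6.5.** *Let $n\ge3$, $a_i=1/\sqrt n$, and $X^0=[-2,2]^n$. Let the $b_i$ be positive rational numbers, not all equal. Then $I(\varepsilon)\asymp\varepsilon^{-n/2}$.*

The vector $u(1/2)$ is proportional to a rational vector, so the regular point $x(1/2)$ is resonant. For $b_i\ne b_k$,

$$\frac{d}{dt}\log\frac{u_i(t)}{u_k(t)}=\frac{b_k-b_i}{(1-t+tb_i)(1-t+tb_k)}\ne0 .$$

Hence the angle between $R(x(t))$ and $R(x(t'))$ is at least $c|t-t'|$. This gives (9), and both parts of Corollary 4.4 apply.

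## 7. Conclusions.

For problems with an interior, nondegenerate efficient set, the order of the iteration count of the algorithm in [15] is not determined by the objectives and the efficient set. It also depends on the arithmetic relation between the gradients and the edges of the initial box. Symmetric test problems and problems with rational data can be particularly unfavorable, which matters when they are used to compare discarding tests. Best-first selection removes the effect. Under one further condition on the gradients, a random enlargement of the box reduces it in expectation to a logarithmic factor.

Several questions remain open. We do not know whether the lower bound in Theorem 4.1 gives the exact order in general, and in particular whether the logarithm in Test instance 6.3 is needed. Our upper bounds count iterations and not the convex subproblems solved within them. Finally, efficient points on the boundary of the box and general convex constraints are not covered. On a curved active constraint the samples need not lie on a lattice, so a different analysis would be required there.

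## REFERENCES

[1] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[2] M. De Santis, G. Eichfelder, J. Niebling, and S. Rocktäschel, *Solving multiobjective mixed integer convex optimization problems*, SIAM J. Optim., 30 (2020), pp. 3122–3145.

[3] K. Du and R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994), pp. 253–265.

[4] H. S. Dumas and S. Fischler, *Filling times for linear flow on the torus with truncated Diophantine conditions: A brief review and new proof*, Qual. Theory Dyn. Syst., 21 (2022).

[5] G. Eichfelder and D. Hoff, *Enclosures and local lower and upper bound sets in multiobjective optimization*, preprint, arXiv:2612.37315, 2026.

[6] G. Eichfelder, P. Kirst, L. Meng, and O. Stein, *A general branch-and-bound framework for continuous global multiobjective optimization*, J. Global Optim., 80 (2021), pp. 195–227.

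[7] G. Eichfelder and O. Stein, *Limit sets in global multiobjective optimization*, Optimization, 73 (2024), pp. 1–27.

[8] J. Fernández and B. Tóth, *Obtaining the efficient set of nonlinear biobjective optimization problems via interval branch-and-bound methods*, Comput. Optim. Appl., 42 (2009), pp. 393–419.

[9] C. Fonseca and P. Fleming, *Multiobjective genetic algorithms made easy: Selection sharing and mating restriction*, in Proceedings of the 1st International Conference on Genetic Algorithms in Engineering Systems: Innovations and Applications, 1995, pp. 45–52.

[10] V. Jarník, *Über die simultanen diophantischen Approximationen*, Math. Z., 33 (1931), pp. 505–543.

[11] R. Kannan and P. I. Barton, *The cluster problem in constrained global optimization*, J. Global Optim., 69 (2017), pp. 629–676.

[12] K. Klamroth, R. Lacour, and D. Vanderpooten, *On the representation of the search region in multi-objective optimization*, European J. Oper. Res., 245 (2015), pp. 767–778.

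[13] H. W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Math. Oper. Res., 8 (1983), pp. 538–548.

[14] C. Maranas and C. A. Floudas, *Global minimum potential energy conformations of small molecules*, J. Global Optim., 4 (1994), pp. 135–170.

[15] J. Niebling and G. Eichfelder, *A branch-and-bound-based algorithm for nonconvex multiobjective optimization*, SIAM J. Optim., 29 (2019), pp. 794–821.

[16] O. Perron, *Über diophantische Approximationen*, Math. Ann., 83 (1921), pp. 77–84.

[17] L. Warnow, *A common quality theory for approximations of the nondominated set in multi-objective optimization*, preprint, arXiv:2612.38840, 2026.

[18] A. Wechsung, S. D. Schaber, and P. I. Barton, *The cluster problem revisited*, J. Global Optim., 58 (2014), pp. 429–438.

[19] W. Wu and X. Yang, *Reference-point-based branch and bound algorithm for multiobjective optimization*, preprint, arXiv:2302.13470, 2023.
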